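# Nearly Optimal Regret for Time-Varying Gaussian Process Bandits with General Temporal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process (GP) bandits whose reward function changes over time, with a squared exponential kernel in space and a general kernel in time. We determine the optimal Bayesian regret up to polylogarithmic factors in two settings. For evenly spaced rounds, it is $\tilde\Theta(T\varrho+\sqrt T)$, where $\varrho$ is the level at which the temporal frequencies above $\varrho^2$ carry variance $\varrho$. This holds uniformly over all Gaussian scale mixtures in time, including the Matérn, rational quadratic and squared exponential kernels. For the worst fixed sequence of time stamps or contexts, and for every kernel, it is $\tilde\Theta(\min_{n\le T}\{n+T\gamma_n/n\})$, where $\gamma_n$ is the maximum information gain of the temporal kernel. For Matérn kernels, both rates are polynomially smaller than the usual information-gain bounds.

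## 1 Introduction

Time-varying GP bandits model the sequential optimization of an objective that drifts while it is being learned, as in sensor networks, recommendation and network management. The standard prior multiplies a spatial kernel by a temporal kernel [1, 2]. With contexts in place of time stamps, the same prior gives the contextual GP bandit [9].

How the optimal regret depends on the temporal kernel is an open problem. Bardou and Thiran [1] prove that the regret is linear whenever the temporal spectrum has a continuous part. Their slope is exponentially small for slowly varying objectives, and they leave tracking guarantees to future work. The known upper bounds have polynomially small slopes. We close this gap for the squared exponential (SE) spatial kernel and the standard broadband temporal kernels.

**Contributions.**

- In Sec. 3, we bound the regret of a greedy algorithm with uniform exploration for every temporal covariance matrix.
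- In Sec. 4, we prove a matching lower bound for evenly spaced rounds under a regularity condition on the spectrum. For a $\nu$-Matérn temporal kernel with a lengthscale of $\tau$ rounds, the optimal long-run regret per round is $\tilde\Theta(\tau^{-2\nu/(4\nu+1)})$, for all $\nu>0$ and in every fixed spatial dimension.
- Also in Sec. 4, we prove a matching lower bound for the worst fixed schedule, with no regularity condition. Informally, the optimal regret $R$ solves $R=\sqrt{T\gamma_R}$, whereas the usual bound is $\sqrt{T\gamma_T}$.

**Table 1.** Long-run regret per round for evenly spaced rounds and temporal lengthscale $\tau\to\infty$. The second column follows from the lower bound on the information gain in [1].

| Temporal kernel | Best possible information-gain bound | Earlier lower bound | This paper |
|---|---|---|---|
| $\nu$-Matérn | $\tau^{-2\nu/(4\nu+2)}$ | $e^{-\mathrm{poly}(\tau)}$ [1]; $\tau^{-1}$ if $\nu=1/2$ [2] | $\tilde\Theta(\tau^{-2\nu/(4\nu+1)})$ |
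| SE, rational quadratic | $\tau^{-1/2}$ | $e^{-\mathrm{poly}(\tau)}$ [1] | $\tilde\Theta(\tau^{-1/2})$ |

### 1.1 Related works

Most analyses of GP bandits bound the regret through the information gain [15, 16]. Krause and Ong [9] apply this method to contexts. Bogunovic et al. [2] apply it to Markov drift at rate $\epsilon$, which is the case $\nu=1/2$, $\tau\asymp1/\epsilon$. They obtain per-round bounds $\Omega(\epsilon)$ and $\tilde O(\epsilon^{1/6})$. Mandl and Kekkonen [10] improve the upper bound to $\tilde O(\epsilon^{1/4})$ and extend their information-gain estimate to stationary temporal kernels. Min and Russo [11] give general upper bounds for nonstationary bandits through entropy rates and rate–distortion functions. For static objectives, Scarlett [13] and Iwazaki [5] improve on information-gain bounds by using the curvature of sample paths.

Several of our techniques have precedents. That greedy play loses only the square of the estimation error is familiar from linear bandits [12] and dynamic pricing [7, 8]. We derive a version of this fact from the Sudakov–Fernique inequality. We bound the estimation error with a regularized importance-weighted estimator, a device used for kernelized bandits in [3, 6, 18], and we take an effective-dimension bound from Iwazaki [6]. Our lower bound is of van Trees type [4], with the information bounded by the regret as in [7]. Scarlett [13] obtains a static lower bound in one dimension by shifting the sample path. We use a spatial flow whose strength varies with time.

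## 2 Preliminaries

**Problem setting.** Let $\mathcal X=[-1,1]^d$ and $k(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$. Let $\kappa$ be a positive semidefinite kernel on a set $\mathcal Z$ with $\kappa(z,z)=1$. A *schedule* $z_1,\dots,z_T\in\mathcal Z$ is fixed before the interaction, and we put $K=[\kappa(z_t,z_u)]_{t,u\le T}$. The reward functions are centered and jointly Gaussian, with
$$\mathrm{Cov}(f_t(x),f_u(x'))=K_{tu}\,k(x,x').$$
At round $t$, the learner picks $x_t\in\mathcal X$ and observes $y_t=f_t(x_t)+\xi_t$, where the noises $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. The prior is known. The Bayesian regret is
$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mathbb E\big[\max_x f_t(x)-f_t(x_t)\big],$$
and $R_T^*$ is its infimum over algorithms.

Throughout, $\theta\sim\mathcal N(0,K)$ is an auxiliary scalar process. The positive constants $c,C$ may change from line to line. They depend only on $d,\ell,\sigma$ and, where it is used, the constant $c_0$ below.

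**Evenly spaced rounds.** Here $z_t=t$ and $\kappa(t,u)=\int_{\mathbb R}e^{i\omega(t-u)}\,d\mathsf m(\omega)$ for a symmetric probability measure $\mathsf m$. Define the spectral tail and the *critical rate* by
$$\Lambda(W)=\mathsf m(\{|\omega|>W\}),\qquad \varrho=\inf\{r\in(0,1]:\Lambda(r^2)\le r\}.$$
We write $\theta^W$ for the part of $\theta$ with frequencies in $[-W,W]$. It is independent of $\theta-\theta^W$, and $\mathrm{Var}(\theta_t-\theta_t^W)=\Lambda(W)$. The following assumption is needed only for Theorem 4.1.

**Assumption 2.1 (Regular spectrum).** Apart from a possible atom at $0$, the measure $\mathsf m$ has a density $S$ that is nonincreasing in $|\omega|$. Moreover, for some $c_0\in(0,1]$ and all $W>0$ with $\Lambda(W)>0$,
$$\Lambda\Big(\Big(1+\frac{c_0}{\log(e/\Lambda(W))}\Big)W\Big)\ge c_0\Lambda(W).$$

Every Gaussian scale mixture $\kappa(t,u)=\mathbb E_b[e^{-b^2(t-u)^2/2}]$ satisfies this assumption with $c_0=1/6$ (Lemma D.3). By Schoenberg's theorem [14], these are exactly the continuous radial kernels that are positive semidefinite in every dimension. They include the Matérn, SE, rational quadratic and powered exponential kernels, and their mixtures and products.

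**Maximum information gain.** For the temporal kernel alone, define
$$\gamma_n=\sup_{z_1,\dots,z_n\in\mathcal Z}\tfrac12\log\det\big(I+[\kappa(z_i,z_j)]_{i,j\le n}\big),\qquad \Psi_T=\min_{1\le n\le T}\Big\{n+\frac{T\gamma_n}{n}\Big\}.$$

## 3 Greedy algorithm with uniform exploration

**Algorithm 1.** The input is a rate $s\in(0,1]$, and the data set is initially empty. At each round $t$:

1. With probability $s$, draw $x_t$ uniformly from $\mathcal X$ and add $(t,x_t,y_t)$ to the data set.
2. Otherwise, play a maximizer of the posterior mean $\mu_t$ of $f_t$ given the data set, and discard $y_t$.

The algorithm does not need the future part of the schedule.

**Regret upper bound.**

**Theorem 3.1 (General regret upper bound).** For every $K$ and $s\in(0,1]$, Algorithm 1 satisfies
$$R_T\le C\log^{3d+4}(e/s)\Big(sT+\frac1s\log\det(I+sK)\Big).$$

Tuning $s$ gives two corollaries. All three statements are proved in Appendix A.

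**Corollary 3.2 (Evenly spaced rounds).** Let $r=\max\{\varrho,T^{-1/2}\}$. With $s=r$, we have $R_T\le CTr\log^{3d+6}(e/r)$.

**Corollary 3.3 (Arbitrary schedules).** Let $n$ attain the minimum in $\Psi_T$. With $s=n/T$, we have $R_T\le C\Psi_T\log^{3d+5}(eT)$ for every schedule.

**Proof overview of Theorem 3.1.** The exploration design is independent of the rewards, so $\mu_t$ is a Gaussian field given that design. A greedy round has regret $\mathbb E\max f_t-\mathbb E\max\mu_t$. If the data explain a fraction $1-v$ of the variance of every increment $f_t(x)-f_t(x')$, Gaussian comparison bounds this regret by $O(v)$. Confidence intervals would give only $O(\sqrt v)$. Importance weighting then reduces $v$ to the error of predicting $\theta_t$ from past observations with noise variance $1/s$.

## 4 Lower bounds

Both corollaries are tight up to logarithmic factors.

**Theorem 4.1 (Lower bound for evenly spaced rounds).** Suppose that Assumption 2.1 holds, and let $r=\max\{\varrho,T^{-1/2}\}$. Then
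$$R_T^*\ge \frac{c\,Tr}{\log^{d+6}(e/r)}.$$

**Theorem 4.2 (Lower bound for the worst schedule).** For every $\kappa$ and $T$, there is a schedule for which
$$R_T^*\ge \frac{c\,\Psi_T}{\log^{d+5}(eT)},$$
even if the learner knows the whole schedule in advance.

The proofs are in Appendix C. When $\varrho>0$, the logarithmic factors in Corollary 3.2 and Theorem 4.1 stay bounded as $T\to\infty$.

**Specific kernels.** A $\nu$-Matérn kernel with lengthscale $\tau\ge1$ has $\Lambda(W)\asymp\min\{1,(\tau W)^{-2\nu}\}$, so $\varrho\asymp\tau^{-2\nu/(4\nu+1)}$. For the SE and rational quadratic kernels, $\Lambda$ decays at least exponentially in $\tau W$, so $\varrho=\tilde\Theta(\tau^{-1/2})$.

For $\nu$-Matérn contexts in $[0,1]^p$, we have $\gamma_n=\tilde\Theta(n^{p/(2\nu+p)})$ [5, 16]. The optimal regret for the worst fixed context sequence is therefore $\tilde\Theta(T^{(2\nu+p)/(4\nu+p)})$. This exponent is strictly below the exponent $(\nu+p)/(2\nu+p)$ of $\sqrt{T\gamma_T}$.

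**A general criterion.** For $h\in\mathbb R^t$, define the Cameron–Martin norm
$$\|h\|_K=\sup\Big\{\langle a,h\rangle: a\in\mathbb R^t,\ \mathrm{Var}\Big(\sum_{u\le t}a_u\theta_u\Big)\le1\Big\}.$$
Restricting a vector to an initial segment does not increase this norm. Both theorems follow from the next lemma, which is proved in Appendix B.

**Lemma 4.3 (Lower bound from windowed paths).** There is a constant $c_1\in(0,1)$ with the following property. Let $r\in(0,1]$ and $B\ge1$, and let $\mathcal T$ be a set of at least $T/2$ rounds. Suppose that each $t\in\mathcal T$ has a deterministic window $\phi^t\in\mathbb R^t$ with $\phi^t_t=1$, and a centered random vector $h^t\in\mathbb R^t$ jointly Gaussian with $\theta$, such that

- **(a)** $\mathbb E(h^t_t-\theta_t)^2\le c_1$;
- **(b)** $\mathbb E\|h^t\|_K^2+\sum_{u\le t}\mathbb E(h^t_u-\phi^t_u\theta_u)^2\le B/r$;
- **(c)** $\sum_{t\in\mathcal T,\,t\ge u}(\phi^t_u)^2\le B/r^2$ for every $u$.

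Then $R_T^*\ge cTr/\big(B\log^{d+4}(eB/r)\big)$.

**Proof sketch.** Perturb each $f_u$ by moving its argument along a spatial flow, by an amount proportional to $\phi_u^t$. This moves the maximizer and preserves the maximum value. An observation is therefore informative about the perturbation only in proportion to its regret. Conditions (a) and (b) say that the prior does not rule out an approximation of this perturbation. The learner must then either incur regret within the window or mislocate the maximizer at round $t$.

## 5 Discussions

**Irregular spectra.** Theorem 4.1 needs some condition on the spectrum. For $\kappa(t,u)=\cos(\pi(t-u))$, we have $\varrho=1$, but $K$ has rank one and Theorem 3.1 gives $\tilde O(\sqrt T)$. Band-limited kernels also violate Assumption 2.1. Our upper bounds and Theorem 4.2 apply to them, but we do not determine their rate for evenly spaced rounds.

**Other spatial kernels.** Both proofs use the rapid decay of the SE expansion. They do not give matching bounds for spatial kernels of finite smoothness.

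**Adaptive contexts.** Our upper bound needs a schedule that is independent of the rewards and of the learner's randomness. The bounds of [9] also allow contexts that react to the history, and we do not improve them in that setting.

## 6 Conclusion

For the SE spatial kernel, the optimal Bayesian regret is governed by the spectral tail when rounds are evenly spaced and the spectrum is regular. For the worst schedule, it is governed by the information gain evaluated at the regret itself. A greedy algorithm with uniform exploration attains both rates up to logarithmic factors.

## A Proofs of the upper bounds

### A.1 Proof of Theorem 3.1

Let $M=\mathbb E\max f_t$, a positive constant that does not depend on $t$. An exploration round has expected regret $M$, and a greedy round has expected regret $M-\mathbb E\max\mu_t\ge0$. Hence
$$\Delta_t\le sM+(M-\mathbb E\max\mu_t).\tag{1}$$

**Spatial expansion.** Let $P_\alpha$, $\alpha\in\mathbb N_0^d$, be the tensor Legendre polynomials, orthonormal under the uniform probability measure on $\mathcal X$. Write $|\alpha|=\max_i\alpha_i$. The univariate polynomials satisfy $|P_j|\le\sqrt{2j+1}$. By Markov's inequality for derivatives of polynomials, $P_\alpha$ has Lipschitz constant $G_\alpha\le C(1+|\alpha|)^{2+d/2}$.

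Let $c_{\alpha,t}$ be the coefficient of $P_\alpha$ in $f_t$. The vector $(c_{\alpha,t})_t$ has covariance $\lambda_\alpha K$, where $\lambda_\alpha=\iint k(x,x')P_\alpha(x)P_\alpha(x')\le1$. Since $k$ is entire, $k(\cdot,x')$ is uniformly within $Ce^{-4j}$ of its Taylor polynomial of degree less than $j$. Orthogonality gives $\lambda_\alpha\le Ce^{-4|\alpha|}$. Thus $f_t=\sum_\alpha c_{\alpha,t}P_\alpha$, with uniform convergence almost surely and in mean square.

**Regret of a greedy round.** Let $\mathcal D$ consist of the exploration times and locations before round $t$. Let $\mathrm{sd}(\cdot)$ be the posterior standard deviation given the data set, which depends only on $\mathcal D$. By the triangle inequality,
$$\mathrm{sd}(f_t(x)-f_t(x'))\le\Gamma_t\|x-x'\|,\qquad \Gamma_t=\sum_\alpha G_\alpha\,\mathrm{sd}(c_{\alpha,t}).$$
On $\mathcal X$, we also have $\mathrm{Var}(f_t(x)-f_t(x'))=2-2k(x,x')\ge c\|x-x'\|^2$. Given $\mathcal D$, the fields $\mu_t$ and $f_t-\mu_t$ are independent centered Gaussians. Therefore
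$$\mathrm{Var}(\mu_t(x)-\mu_t(x')\mid\mathcal D)\ge(1-C\Gamma_t^2)_+\,\mathrm{Var}(f_t(x)-f_t(x')).$$
The Sudakov–Fernique inequality [17, Theorem 7.2.11] states that, of two centered Gaussian processes, the one whose increments all have larger variance has the larger expected supremum. It gives
$$\mathbb E[\max\mu_t\mid\mathcal D]\ge M(1-C\Gamma_t^2)_+^{1/2}\ge M(1-C\Gamma_t^2).$$
By (1),
$$\Delta_t\le C(s+\mathbb E\Gamma_t^2).\tag{2}$$

**Posterior variance of a coefficient.** Define
$$v_t=\min_{a\in\mathbb R^{t-1}}\Big\{\mathrm{Var}\Big(\theta_t-\sum_{u<t}a_u\theta_u\Big)+\frac{\|a\|^2}{s}\Big\}\le1.\tag{3}$$
This is the conditional variance of $\theta_t$ given observations of $\theta_1,\dots,\theta_{t-1}$ with independent $\mathcal N(0,1/s)$ noise. The chain rule for Gaussian entropy gives
$$\log\det(I+sK)=\sum_t\log(1+sv_t)\ge\frac s2\sum_tv_t.\tag{4}$$

Fix $\alpha$. Set $Z_u=P_\alpha(x_u)y_u/s$ in exploration rounds and $Z_u=0$ otherwise. Given the reward functions, the $Z_u$ are independent with means $c_{\alpha,u}$. Also, $\mathbb EZ_u^2=(1+\sigma^2)/s$. For the minimizer $a$ in (3), it follows that
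$$\mathbb E\Big(c_{\alpha,t}-\sum_{u<t}a_uZ_u\Big)^2\le\lambda_\alpha\mathrm{Var}\Big(\theta_t-\sum_{u<t}a_u\theta_u\Big)+\frac{(1+\sigma^2)\|a\|^2}{s}\le(1+\sigma^2)v_t.$$
The posterior mean has the smallest mean squared error among functions of the data set. Hence
$$\mathbb E\,\mathrm{sd}^2(c_{\alpha,t})\le\min\{\lambda_\alpha,(1+\sigma^2)v_t\}.$$

**Combining the bounds.** Let $N=\lceil\log(e/s)\rceil$. Use the second term of this minimum for $|\alpha|<N$ and the first for $|\alpha|\ge N$. Minkowski's inequality gives
$$(\mathbb E\Gamma_t^2)^{1/2}\le CN^{2+3d/2}\sqrt{v_t}+Ce^{-N}.$$
By (2), $\Delta_t\le C(s+N^{3d+4}v_t)$. Summing over $t$ and applying (4) proves the theorem. ∎

### A.2 Proof of Corollary 3.2

Since $\Lambda$ is nonincreasing and right-continuous, $\Lambda(r^2)\le r$. Put $L=\log(e/r)$ and choose $N\le CL$ with $1/N!\le r$.

Split the rounds into at most $3Tr^2$ consecutive blocks, each of length at most $r^{-2}$. This is possible because $Tr^2\ge1$. For a block of length $H$ with covariance matrix $K_H$, Lemma D.1 with $W=r^2$ gives
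$$\log\det(I+rK_H)\le N\log(1+H)+2r^2H.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence $\log\det(I+rK)\le CTr^2L^2$, and Theorem 3.1 gives the claim. ∎

### A.3 Proof of Corollary 3.3

We use Lemma 3.3 of [6] with regularization parameter $1$. It states that if $\Sigma$ is the second-moment matrix of the features of $\kappa$ under a finitely supported distribution, then $\mathrm{tr}(\Sigma(\Sigma+I/n)^{-1})\le4\gamma_n$.

Apply this to the empirical distribution of the schedule. The eigenvalues $b_i\in[0,n]$ of $sK$ then satisfy $\sum_ib_i/(1+b_i)\le4\gamma_n$. Since $\log(1+b)\le\frac b{1+b}(1+\log(1+b))$ for $b\ge0$, we obtain
$$\log\det(I+sK)\le4\gamma_n(1+\log(1+n)).$$
Theorem 3.1 gives the claim. ∎

## B Proof of Lemma 4.3

**Features and the flow.** For $\alpha\in\mathbb N_0^d$, let
$$\psi_\alpha(x)=e^{-\|x\|^2/2\ell^2}\prod_{i=1}^d\frac{(x_i/\ell)^{\alpha_i}}{\sqrt{\alpha_i!}}.$$
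Then $k(x,x')=\sum_\alpha\psi_\alpha(x)\psi_\alpha(x')$. Because of the factorials,
$$\sum_{|\alpha|\ge N}\|\psi_\alpha\|_{C^2(\mathcal X)}\le Ce^{-N}\qquad(N\ge0).\tag{5}$$

In this paragraph $x_1$ denotes the first coordinate of $x$. Define the operator $D=(1-x_1^2)\partial_1$. Direct calculation gives
$$x_1\psi_\alpha=\ell\sqrt{\alpha_1+1}\,\psi_{\alpha+e_1},\qquad \partial_1\psi_\alpha=\ell^{-1}\big(\sqrt{\alpha_1}\,\psi_{\alpha-e_1}-\sqrt{\alpha_1+1}\,\psi_{\alpha+e_1}\big).$$
Hence $D\psi_\alpha=\sum_\beta Q_{\beta\alpha}\psi_\beta$, where only $|\beta|\le|\alpha|+3$ occur and $\sum_\beta Q_{\beta\alpha}^2\le C(1+|\alpha|)^3$.

Fix an integer $N\ge1$. Regard $Q$ as a square matrix indexed by $|\alpha|,|\beta|<N+3$, with the columns $|\alpha|\ge N$ set to zero. Its Frobenius norm satisfies $\|Q\|_F^2\le CN^{d+3}$.

**The perturbation.** Fix an algorithm and $t\in\mathcal T$. Restrict $K$ and $\theta$ to rounds $1,\dots,t$, and write $\phi=\phi^t$ and $h=h^t$.

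Replacing $h$ by $\mathbb E[h\mid\theta]$ preserves (a) and (b), by Jensen's inequality. Then $h$ is linear in $\theta$, and it lies in the range of $K$ because $\|h\|_K<\infty$. We can therefore write $\theta=K^{1/2}\zeta$ and $h=K^{1/2}A\zeta$, where $\zeta$ is standard Gaussian and $\|A\|_F^2=\mathbb E\|h\|_K^2$.

Take independent copies $w_\alpha$ of $\zeta$, and put $\theta_\alpha=K^{1/2}w_\alpha$ and $h_\alpha=K^{1/2}Aw_\alpha$. Realize the rewards as $f_u=\sum_\alpha\theta_{\alpha,u}\psi_\alpha$. Let $w=(w_\alpha)_{|\alpha|<N+3}$ and $\mathbf A=Q\otimes A$. The derivative of $f_u$ with respect to $w$ in the direction $\mathbf Aw$ is
$$g_u=\sum_{|\alpha|<N}h_{\alpha,u}D\psi_\alpha.$$
By (5) and Minkowski's inequality,
$$\mathbb E\|g_u-\phi_uDf_u\|_{C^1}^2\le C\big(\mathbb E(h_u-\phi_u\theta_u)^2+\phi_u^2e^{-2N}\big).\tag{6}$$

**Integration by parts.** Condition on the algorithm's random seed, on the $w_\alpha$ with $|\alpha|\ge N+3$, and on $y_1,\dots,y_{t-1}$. The queries up to round $t$ are then fixed. The vector $w$ has a Gaussian conditional density proportional to $e^{-U(w)}$, where
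$$U(w)=\frac{\|w\|^2}2+\sum_{u<t}\frac{(y_u-f_u(x_u))^2}{2\sigma^2}.$$
For the affine function $F(w)=Df_t(x_t)$, integration by parts under this density gives
$$\mathbb E\langle\mathbf Aw,\nabla F\rangle=\mathbb E\big[F\,(\langle\mathbf Aw,\nabla U\rangle-\mathrm{tr}\,\mathbf A)\big].$$
Removing the conditioning, we obtain
$$\mathbb E[Dg_t(x_t)]=\mathbb E[Df_t(x_t)\,Y],\qquad Y=w^\top\mathbf Aw-\mathrm{tr}\,\mathbf A-\frac1{\sigma^2}\sum_{u<t}\xi_ug_u(x_u).\tag{7}$$

Given all the $w_\alpha$, the last sum is a martingale with mean zero. Also, $\mathrm{Var}(w^\top\mathbf Aw)\le2\|\mathbf A\|_F^2$. Put $\bar\Delta_u=\Delta_u+e^{-N}$. By (6), condition (b) and Lemma D.2(i),
$$\mathbb EY^2\le2\|Q\|_F^2\|A\|_F^2+\frac1{\sigma^2}\sum_{u<t}\mathbb Eg_u(x_u)^2\le CN^{d+3}\Big(\frac Br+\sum_{u\le t}\phi_u^2\bar\Delta_u\Big).$$

Suppose that $\Delta_t\le c_2$, where $c_2$ is the constant of Lemma D.2(ii). That lemma, (6), (a) and $\phi_t=1$ give
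$$\mathbb E[Dg_t(x_t)]\le-c_2+C(\sqrt{c_1}+e^{-N})\le-c_2/2,$$
provided that $c_1$ is small enough and $N$ exceeds a constant. Apply Cauchy–Schwarz to (7) and use Lemma D.2(i) again. Whenever $\Delta_t\le c_2$, we obtain
$$1\le C_1N^{d+4}\,\bar\Delta_t\Big(\frac Br+\sum_{u\le t}(\phi^t_u)^2\bar\Delta_u\Big),\tag{8}$$
where the constant $C_1$ does not depend on $N$.

**Averaging over rounds.** Let $\varepsilon=c_3/(BN^{d+4})$ with $c_3=\min\{1,c_2/12,1/(200C_1)\}$. Take $N=\lceil C_2\log(eB/r)\rceil$, with the constant $C_2$ large enough that (8) applies and $e^{-N}\le\varepsilon r$.

Suppose that $R_T\le\varepsilon rT$, so that $\sum_u\bar\Delta_u\le2\varepsilon rT$. Over $t\in\mathcal T$, the average of $\bar\Delta_t$ is at most $4\varepsilon r$. By (c), the average of $\sum_{u\le t}(\phi^t_u)^2\bar\Delta_u$ is at most $4B/r$. By Markov's inequality, some $t\in\mathcal T$ has
$$\bar\Delta_t\le12\varepsilon r\le c_2\qquad\text{and}\qquad\sum_{u\le t}(\phi^t_u)^2\bar\Delta_u\le12B/r.$$
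For this $t$, (8) gives $1\le156C_1c_3<1$, a contradiction. Hence $R_T>\varepsilon rT$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1

**Short horizons.** Suppose that $r=T^{-1/2}\ge\varrho$. If $4r>c_1$, then $T$ is bounded by a constant, and $\Delta_1=M>0$ suffices.

Otherwise, choose $N\le C\log(e/r)$ with $1/N!\le r$. Let $h$ be the projection of $\theta$ onto the top $\min\{N,T\}$ eigenvectors of $K$. Then $\mathbb E\|h\|_K^2\le N\le C/r$. Lemma D.1 with $W=1/T$ gives $\mathbb E\|h-\theta\|^2\le2rT=2/r$.

At least $T/2$ rounds therefore satisfy $\mathbb E(h_t-\theta_t)^2\le4r\le c_1$. Let $\mathcal T$ be the set of these rounds, let $\phi^t\equiv1$, and let $h^t$ be the restriction of $h$. Lemma 4.3 applies with $B=C$ and gives the claim.

**Long horizons.** Suppose that $\varrho>T^{-1/2}$. Since $\Lambda$ is continuous on $(0,\infty)$, we have $\Lambda(\varrho^2)=\varrho$. Redefine $r=\min\{\varrho,c_1\}$, which affects the claim only by a constant factor. Put $L=\log(e/r)$ and $\delta=c_0/L$.

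Choose $W_0\ge\varrho^2\ge r^2$ with $\Lambda(W_0)=r$, and let $W_1=(1+\delta)W_0$. Assumption 2.1 gives $\Lambda(W_1)\ge c_0r$. For $a\in\mathbb R^T$ and $\hat a(\omega)=\sum_ua_ue^{i\omega u}$, we will use
$$a^\top Ka\ge\int_{\mathbb R}|\hat a(\omega)|^2S(\omega)\,d\omega.\tag{9}$$

*Case 1: $\Lambda(\pi)\ge c_0r/2$.* For $|\omega|\le\pi$, monotonicity gives
$$\sum_{j\in\mathbb Z}S(\omega+2\pi j)\ge\sum_{j\ge0}S((2j+1)\pi)\ge\frac{\Lambda(\pi)}{4\pi}.$$
By (9) and Parseval's identity, $K\succeq(c_0r/4)I$. Let $\phi^t$ be the indicator of round $t$ and let $h^t=\theta_t\phi^t$. Lemma 4.3 applies to all rounds with $B=4/c_0$.

*Case 2: $\Lambda(\pi)<c_0r/2$.* Now $W_1<\pi$ and $\int_{W_1}^\pi S\ge c_0r/4$. Since $\log(\pi/W_1)\le2L$, some $V\in[W_1,\pi]$ satisfies $VS(V)\ge c_0r/(8L)$. Put $W=V/(1+\delta)$ and $\eta=V-W$. Then
$$\Lambda(W)\le r,\qquad\eta\ge\delta r^2,\qquad\eta\ge\delta V/2.$$

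For each round $t$, define sequences on $\mathbb Z$ by
$$\phi_u=\frac{\sin(\eta(u-t))}{\eta(u-t)}\quad(\phi_t=1),\qquad h_u=\phi_u\theta^W_u,$$
and let $\phi^t,h^t$ be their restrictions to rounds $1,\dots,t$. The Fourier transform of $\phi$ is supported on $[-\eta,\eta]$, and $\sum_u\phi_u^2=\pi/\eta$. Consequently $\mathbb E\|h\|_2^2\le\pi/\eta$. By the spectral representation of $\theta^W$, the Fourier transform of $h$ is supported on $[-V,V]$.

Parseval's identity and (9) now give
$$\langle a,h\rangle^2\le\frac{\|h\|_2^2}{2\pi}\int_{-V}^V|\hat a|^2\le\frac{\|h\|_2^2}{2\pi S(V)}\,a^\top Ka.$$
It follows that
$$\mathbb E\|h^t\|_K^2\le\frac1{2\eta S(V)}\le\frac{CL^2}r,\qquad\sum_u\mathbb E(h_u-\phi_u\theta_u)^2=\frac{\pi\Lambda(W)}\eta\le\frac{CL}r.$$
This is (b) with $B=CL^2$. Condition (a) holds because $\Lambda(W)\le c_1$. Condition (c) holds because the windows are translates of one another and $\pi/\eta\le CL/r^2$. Lemma 4.3 gives $R_T^*\ge cTr/L^{d+6}$. ∎

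### C.2 Proof of Theorem 4.2

Choose points $\bar z_1,\bar z_2,\dots$ greedily for a GP with kernel $\kappa$. Let $p_j$ be the supremum over $\mathcal Z$ of the conditional variance given the exact values at $\bar z_1,\dots,\bar z_{j-1}$. Pick $\bar z_j$ with conditional variance at least $p_j/2$. Then $1=p_1\ge p_2\ge\cdots$.

Let $J$ be the smallest positive integer with $p_{J+1}\le\sqrt{J/T}$. Then $J\le T$. Put $r=\sqrt{J/T}$. By minimality, $p_j\ge r/\sqrt2$ for all $j\le J$.

**The hard schedule.** Play $\bar z_1,\dots,\bar z_J$ in consecutive blocks of length $H=\lfloor T/J\rfloor$, and fill any remaining rounds arbitrarily. Let $\mathcal T$ consist of the first $JH\ge T/2$ rounds. For $t$ in block $j$, let $\phi^t$ be the indicator of the rounds of that block up to $t$, and let $h^t_u=\phi^t_u\theta_u=\phi^t_u\theta_t$.

Conditioning on the earlier blocks shows that
$$\mathrm{Var}\Big(\sum_{u\le t}a_u\theta_u\Big)\ge\langle a,\phi^t\rangle^2p_j/2.$$
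Hence $\mathbb E\|h^t\|_K^2\le2/p_j\le3/r$. Since $H\le r^{-2}$, Lemma 4.3 applies with $B=3$ and gives $R_T^*\ge cTr/\log^{d+4}(eT)$.

**Comparison with $\Psi_T$.** Conditioning on the values at $\bar z_1,\dots,\bar z_J$ splits any $n\times n$ kernel matrix into two positive semidefinite parts. One has rank at most $J$, and the other has trace at most $np_{J+1}\le nr$. As in [16], this gives $2\gamma_n\le J\log(1+n)+nr$.

Take $n=\lceil rT\rceil$ and recall that $J=r^2T$. We obtain $\Psi_T\le CTr\log(eT)$, which completes the proof. ∎

## D Helper lemmas

**Lemma D.1 (Eigenvalue tail on a block).** Let $K_H$ be the covariance matrix of $\theta$ on $H\le1/W$ consecutive evenly spaced rounds. Its eigenvalues other than the $N$ largest sum to at most $H(\Lambda(W)+1/N!)$.

*Proof.* By stationarity, label the rounds $0,\dots,H-1$. For $|\omega|\le W$, the function $u\mapsto e^{i\omega u}$ is within $1/N!$ of its Taylor polynomial of degree less than $N$ on these rounds. The spectral representation therefore gives a random polynomial $q$ of degree less than $N$, determined by $\theta^W$, with $\mathbb E(\theta_u-q(u))^2\le\Lambda(W)+1/N!$.

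The eigenvalue tail is the smallest mean squared distance from $\theta$ to a subspace of dimension at most $N$, so the claim follows. ∎

**Lemma D.2 (Derivatives at nearly optimal points).** Let $f\sim\mathcal{GP}(0,k)$, and let $D$ be the operator of Appendix B. Let $X$ be a random point of $\mathcal X$, possibly depending on $f$, and put $\Delta=\mathbb E[\max f-f(X)]$.

- **(i)** For every $N\ge1$, $\mathbb E(Df(X))^2\le CN(\Delta+e^{-N})$.
- **(ii)** There is a constant $c_2>0$ such that $\Delta\le c_2$ implies $\mathbb E[D^2f(X)]\le-c_2$.

*Proof.* Let $F=\|f\|_{C^2}$. It is finite by (5), and it has Gaussian tails by Fernique's theorem. Write $\mathrm{gap}(x)=\max f-f(x)\le2F$.

(i) The flow of the vector field defining $D$ stays in $\mathcal X$ for all real times. Along a flow line, $f$ is at most $\max f$, and its first two derivatives are $Df$ and $D^2f$. Taylor's formula gives
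$$(Df(x))^2\le2\|D^2f\|_\infty\,\mathrm{gap}(x)\le CN\,\mathrm{gap}(x)+CF^2\mathbf 1\{F>N\}.$$
Taking expectations proves (i).

(ii) The same flow shows that $D^2f\le0$ at every maximizer. Write $f=\zeta_0\psi_0+\tilde f$, with $\zeta_0$ standard normal and independent of $\tilde f$. For every $b>0$, the event $\|\tilde f\|_{C^2}<b\zeta_0$ has positive probability. The function $\psi_0$ has its unique maximum at the origin, where $D^2\psi_0=-\ell^{-2}$. For small $b$, this event therefore implies that $D^2f<0$ at every maximizer of $f$.

Let $m(\varepsilon)=\mathbb E\sup\{D^2f(x):\mathrm{gap}(x)\le\varepsilon\}$. By compactness and dominated convergence, $m(\varepsilon)$ has a strictly negative limit as $\varepsilon\downarrow0$. Fix $\varepsilon_0>0$ with $m(\varepsilon_0)<0$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E[D^2f(X)]\le m(\varepsilon_0)+C\,\mathbb E\big[F\,\mathbf 1\{\mathrm{gap}(X)>\varepsilon_0\}\big]\le m(\varepsilon_0)+C\sqrt{\Delta/\varepsilon_0}.$$
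This proves (ii) for small enough $c_2$. ∎

**Lemma D.3 (Gaussian scale mixtures are regular).** If $\kappa(t,u)=\mathbb E_b[e^{-b^2(t-u)^2/2}]$ for a random $b\ge0$, then Assumption 2.1 holds with $c_0=1/6$.

*Proof.* The spectral measure is the law of $bZ$ for an independent standard normal $Z$, which gives the monotonicity. Let $q(u)=\mathbb P(|Z|>u)$, so that $\Lambda(W)=\mathbb E\,q(W/b)$. We use the standard bounds $q(u)\le e^{-u^2/2}$ and $-(\log q)'(u)\le u+1$.

Put $L=\log(e/\Lambda(W))$, $\delta=1/(6L)$ and $u_0=\sqrt{2\log(2/\Lambda(W))}$. Then $1\le u_0^2\le2L$. The event $W/b>u_0$ contributes at most $\Lambda(W)/2$ to $\Lambda(W)$. For $u\le u_0$,
$$q((1+\delta)u)\ge q(u)\,e^{-\delta u_0(2u_0+1)}\ge q(u)/e.$$
Hence $\Lambda((1+\delta)W)\ge\Lambda(W)/(2e)\ge\Lambda(W)/6$. ∎
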